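# CONVERSE DUALITY AT CRITICAL POINTS OF VECTOR MINIMUM PROBLEMS

Claude

*Autonomous unpublished manuscript*

The converse duality theorem of Gulati and Talaat for the Mond-Weir dual is extended, without second derivatives, to points where the objective gradients are positively dependent. Under generalised convexity and an isolation condition, it suffices that the gradients of the $k$ objectives and of all the constraints be continuous and together have rank at least $k$. For strictly convex objectives and convex constraints, the locally weak efficient dual solutions are determined exactly. So are the dimensions in which converse duality holds for such problems, with locally Lipschitz gradients, after almost every linear perturbation. A fractional problem is treated as an application.

## 1. INTRODUCTION

Let $f:R^n\to R^k$ and $g:R^n\to R^m$ be differentiable. We study the problem

$$(P)\qquad \text{minimise } f(x)\ \text{ subject to } g(x)\leqq 0,$$

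and ask when a solution of its Mond-Weir [11] dual $(D)$, stated in Section 3, solves $(P)$.

Gulati and Talaat [5, Theorem 3.5], following Weir and Mond [13], showed that a weak efficient solution $(\bar y,\bar\lambda,\bar\mu)$ of $(D)$ yields a properly efficient solution $\bar y$ of $(P)$. Besides pseudoconvexity of $\bar\lambda^Tf$ and quasiconvexity of $\bar\mu^Tg$, they require a definite Hessian of the Lagrangian and linearly independent gradients $\nabla f_i(\bar y)$. Later converse theorems treat cone constraints and higher order duals [12, 14]. The nonsmooth "converse-like" theorem in [8] assumes that $\bar y$ is primal feasible. Boţ, Grad and Wanka [2] need no conditions on derivatives, but consider linear problems and other duals.

The proof in [5] applies the Fritz John conditions to $(D)$. Suppose that $\bar y$ is a *critical point* of $f$, that is, $u^T\nabla f(\bar y)=0$ for some nonzero $u\geqq0$. Those conditions then hold trivially, with $u$ as the only nonzero multiplier, and give no information. When $k\ge2$ critical points are not rare: they include every unconstrained Pareto minimum of $f$.

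We show that what happens at these points is governed by the gradients of *all* the constraints, inactive ones included. Call $y$ *degenerate* if the convex cone generated by the $\nabla f_i(y)$ is a linear subspace containing every $\nabla g_j(y)$. This is impossible when the joint Jacobian of $(f,g)$ has rank at least $k$. Our results are as follows.

* Theorem 3.3 proves converse duality at nondegenerate points. It keeps the convexity hypotheses of [5], and assumes continuity of the gradients, an isolation condition and local strict pseudoinvexity. All these assumptions follow from those of [5].
* For strictly convex $f_i$ and convex $g_j$, a feasible solution of $(D)$ is locally weak efficient if and only if $\bar y$ is properly efficient for $(P)$ or degenerate (Theorem 3.4).
* For such data with locally Lipschitz gradients, converse duality holds after almost every linear perturbation when $m(n-k+1)\ge k$. If $(P)$ is feasible and $n\ge 2k-1$, perturbing the objectives is enough. Both bounds are sharp (Theorem 3.5).

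To our knowledge, the criterion at critical points and these bounds are new. Several of the tools are borrowed. Increasing the weight of a violated constraint is an idea from surrogate duality [4]. Our penalty argument builds on the connection between quasinormality, error bounds and exact penalties [1, 10]. Hamada *et al* [6] used generic linear perturbations to control the rank of $\nabla f$ on a Pareto set.

## 2. PRELIMINARIES

Vector inequalities $\leqq$ and $<$ are componentwise, $|\cdot|$ is the Euclidean norm, $k,m,n\ge1$, and $K=\{1,\dots,k\}$. Gradients are the rows of the Jacobian matrices. Pseudoconvexity, quasiconvexity and Gordan's theorem are as in [9], and proper efficiency is as in [3]. A function $\varphi$ is strictly pseudoconvex at $\bar y$ if $y\ne\bar y$ and $\varphi(y)\le\varphi(\bar y)$ imply $\nabla\varphi(\bar y)(y-\bar y)<0$.

A set $J\subseteq K$ is *dependent* at $\bar y$ if $u^T\nabla f(\bar y)=0$ for some nonzero $u\geqq 0$ supported in $J$. Put

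$$\rho(y)=\min_{J\text{ dependent}}\ \max_{i\in J}\,\big(f_i(y)-f_i(\bar y)\big),\tag{1}$$

with $\rho\equiv0$ if there is no dependent set.

Adapting Hanson's notion [7], we call $f$ *locally pseudoinvex* at $\bar y$ if for every $y\ne\bar y$ near $\bar y$ there is an $\eta\in R^n$ such that, for all $i$,

$$f_i(y)<f_i(\bar y)\ \Rightarrow\ \nabla f_i(\bar y)\eta<0 .$$

It is *locally strictly pseudoinvex* if this holds with $f_i(y)\le f_i(\bar y)$ on the left. No $\eta$ makes $\nabla f_i(\bar y)\eta$ negative throughout a dependent set. Hence the first property gives $\rho\ge0$ near $\bar y$. The second gives $\rho(y)>0$ for $y\neq\bar y$ near $\bar y$, provided a dependent set exists.

Local strict pseudoinvexity is automatic if $\bar y$ is not critical, by Gordan's theorem. It also holds if each $f_i$ is strictly pseudoconvex at $\bar y$, with $\eta=y-\bar y$.

**LEMMA 1.** (Geoffrion [3]). *If $\lambda>0$, every minimiser of $\lambda^Tf$ over the feasible set of $(P)$ is properly efficient for $(P)$.*

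The next lemma is a standard consequence of Gordan's theorem.

**LEMMA 2.** *At an unconstrained local minimiser of the maximum of finitely many differentiable functions, some convex combination of the gradients of the functions attaining the maximum is zero.*

**LEMMA 3.** *Let $L$ be the span of all the $\nabla f_i(y)$ and $\nabla g_j(y)$. The point $y$ is nondegenerate if and only if some $d\in R^n$ satisfies*

$$\nabla f(y)d\geqq0,\qquad \big(\nabla f(y)d,\ \nabla g(y)d\big)\ne0.\tag{2}$$

*If $y$ is degenerate, then $u^T\nabla f(y)=0$ for some $u>0$, $\dim L\le k-1$, and there is $\gamma>0$ with*

$$\min_{i\in K}\nabla f_i(y)x\le-\gamma|x|\qquad(x\in L).\tag{3}$$

PROOF: Degeneracy means that the closed convex cone generated by the $\nabla f_i(y)$ equals $L$. Passing to dual cones, this says that $\{d:\nabla f(y)d\geqq0\}=L^\perp$, which is the unsolvability of (2).

In that case $-\sum_i\nabla f_i(y)$ lies in the cone. This gives $u$ and the bound on $\dim L$. The left side of (3) is negative for nonzero $x\in L$, so (3) follows by compactness and homogeneity. □

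## 3. DUALITY

The Mond-Weir dual of $(P)$ is

$$(D)\qquad\text{maximise } f(y)\ \text{ subject to}$$

$$\lambda^T\nabla f(y)+\mu^T\nabla g(y)=0,\tag{4}$$

$$\mu^Tg(y)\ge0,\qquad\lambda>0,\qquad\mu\geqq0.\tag{5}$$

A feasible triple $(\bar y,\bar\lambda,\bar\mu)$ is *weak efficient* if no feasible $(y,\lambda,\mu)$ has $f(y)>f(\bar y)$. It is *efficient* if none has $f(y)\geqq f(\bar y)$ and $f(y)\neq f(\bar y)$. The word *locally* restricts the comparison to a neighbourhood of the triple. For a given feasible triple we write

$$h(y)=\bar\mu^T\big(g(y)-g(\bar y)\big),\qquad \ell(y)=\bar\lambda^T\big(f(y)-f(\bar y)\big)+h(y).$$

Thus $\ell(\bar y)=0$ and $\nabla\ell(\bar y)=0$. We first recall a known result [5, Theorems 3.1 and 3.2].

**THEOREM 3.1.** (Weak Duality). *Let $(y,\lambda,\mu)$ be feasible for $(D)$, with $\lambda^Tf$ pseudoconvex and $\mu^Tg$ quasiconvex at $y$. Then $\lambda^Tf(x)\ge\lambda^Tf(y)$ whenever $\mu^Tg(x)\le\mu^Tg(y)$, and in particular whenever $g(x)\leqq0$. If $g(y)\leqq0$, then $y$ is properly efficient for $(P)$.*

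PROOF: Quasiconvexity and (4) give $\lambda^T\nabla f(y)(x-y)=-\mu^T\nabla g(y)(x-y)\ge0$. Apply pseudoconvexity, and then Lemma 1. □

Converse duality therefore reduces to proving primal feasibility. We do this by improving a dual solution at which a primal constraint is violated.

**THEOREM 3.2.** (Dual Ascent). *Let $(\bar y,\bar\lambda,\bar\mu)$ be feasible for $(D)$ and let $\bar y$ be infeasible for $(P)$. Let $\nabla f$ and $\nabla g$ be continuous at $\bar y$, and let $f$ be locally pseudoinvex there. Assume that $\bar y$ is an isolated solution of $f(y)=f(\bar y)$, $h(y)=0$, and that*

$$\text{for every }\sigma>0,\quad \ell+\sigma|h|\ge0\ \text{ in some neighbourhood of }\bar y.\tag{6}$$

(a) *If $d$ satisfies (2) at $\bar y$, then every neighbourhood of $(\bar y,\bar\lambda,\bar\mu)$ contains a feasible triple $(y,\lambda,\mu)$ such that $y\ne\bar y$ and, for some $\theta,t>0$,*

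$$f_i(y)-f_i(\bar y)\ge\theta\rho(y)+t^2\,\nabla f_i(\bar y)d\qquad(i\in K).\tag{7}$$

(b) *If $\bar y$ is nondegenerate and $f$ is locally strictly pseudoinvex at $\bar y$, then $(\bar y,\bar\lambda,\bar\mu)$ is not locally weak efficient.*

PROOF: We may assume $\bar y=0$ and $f(0)=0$. Put $A=\nabla f(0)$ and $c=Ad\geqq0$.

*Step 1: choice of constants.* Since $0$ is infeasible, the open set $\{\nu>0:\nu^Tg(0)>0\}$ is nonempty. Choose $\nu$ in it, requiring also $\nu^T\nabla g(0)d\ne0$ if $\nabla g(0)d\ne0$. Put $G=\nu^Tg$.

By compactness there is $\kappa>0$ such that

$$|u^TA|\ge\kappa\quad\text{if } u\geqq0,\ \textstyle\sum_i u_i=1\text{ and the support of $u$ is not dependent.}\tag{8}$$

Let $M>0$ bound $|\nabla h|$, $|\nabla G|$ and all the $|\nabla f_i|$ near $0$. Fix $\theta\in(0,1)$ with $\theta M\le\kappa/6$, and any $\varepsilon\in(0,1)$ with $\varepsilon<\min_i\bar\lambda_i$. Choose a closed ball $V$ about $0$ on which the bound $M$ is valid, the system $f=0$, $h=0$ has only the solution $0$, and

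$$\rho\ge0,\qquad \ell+\tfrac12\varepsilon\theta|h|\ge0,\qquad|\nabla\ell|\le\varepsilon\kappa/6,\qquad|\nabla f_i-\nabla f_i(0)|\le\kappa/6\quad(i\in K).$$

*Step 2: a penalised problem.* For $t\ge0$ define

$$\pi_t(y)=\max\Big\{0,\ \max_{i\in K}\big(\theta\rho(y)+t^2c_i-f_i(y)\big)\Big\},$$

$$\Phi_t=\ell+\varepsilon\theta|h|+\varepsilon\pi_t+tG.$$

On $V$ we have

$$\Phi_0\ge\tfrac12\varepsilon\theta|h|+\varepsilon\pi_0\ge0.\tag{9}$$

If $y\in V$ and $\Phi_0(y)=0$, then $h(y)=\pi_0(y)=\ell(y)=0$. Hence $f(y)\geqq0$ and $\bar\lambda^Tf(y)=0$, so $f(y)=0$ and $y=0$. Thus $0$ is the only zero of $\Phi_0$ in $V$.

For $t>0$ let $y_t$ minimise $\Phi_t$ over $V$. Since $\pi_0\le\pi_t$ and $\pi_t(0)\le t^2|c|$, the inequality $\Phi_t(y_t)\le\Phi_t(0)$ gives

$$\Phi_0(y_t)\le t\big(G(0)-G(y_t)\big)+\varepsilon t^2|c|.$$

So $\Phi_0(y_t)\to0$ as $t\downarrow0$, and compactness gives $y_t\to0$. The same inequality now yields $\Phi_0(y_t)=o(t)$. By (9),

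$$h(y_t)=o(t).\tag{10}$$

From now on $t$ is so small that $y_t$ is interior to $V$ and $tM\le\varepsilon\kappa/6$.

*Step 3: multipliers.* Let $J$ attain the minimum in (1) at $y_t$, and replace $\rho$ by $\max_{l\in J}f_l$ in $\Phi_t$. The new function is nowhere smaller than $\Phi_t$ and agrees with it at $y_t$, so $y_t$ minimises it over $V$. It is the maximum of the differentiable functions

$$\ell+tG\pm\varepsilon\theta h,\qquad \ell+tG\pm\varepsilon\theta h+\varepsilon(\theta f_l+t^2c_i-f_i)\quad(i\in K,\ l\in J).$$

If there is no dependent set, no replacement is needed and the terms $\theta f_l$ are omitted. Lemma 2 gives

$$\nabla\ell(y_t)+t\nabla G(y_t)+\varepsilon\theta\alpha\nabla h(y_t)+\varepsilon(\theta v-u)^T\nabla f(y_t)=0,\tag{11}$$

where $|\alpha|\le1$, $u,v\geqq0$ and $\sum_i v_i\le\sum_i u_i\le1$. Moreover, if $\pi_t(y_t)>0$, then $\sum_i u_i=1$ and

$$f_i(y_t)<\theta\rho(y_t)+t^2c_i\quad\text{whenever }u_i>0.\tag{12}$$

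*Step 4: the penalty vanishes.* Suppose $\pi_t(y_t)>0$. We claim that the support of $u$ is not dependent. Otherwise it contains the support $J'$ of a nonzero $u'\geqq0$ with $u'^TA=0$. Then $u'^Tc=0$, so $c_i=0$ on $J'$. By (12),

$$\max_{i\in J'}f_i(y_t)<\theta\rho(y_t)\le\rho(y_t),$$

which contradicts (1). This proves the claim, and (8) gives $|u^TA|\ge\kappa$.

On the other hand, (11) reads

$$\varepsilon u^TA=\varepsilon u^T\big(A-\nabla f(y_t)\big)+\nabla\ell(y_t)+t\nabla G(y_t)+\varepsilon\theta\alpha\nabla h(y_t)+\varepsilon\theta v^T\nabla f(y_t).$$

Each of the five terms on the right has norm at most $\varepsilon\kappa/6$, a contradiction. Hence $\pi_t(y_t)=0$, which is (7) for $y=y_t$.

*Step 5: $y_t\neq0$.* If $y_t=0$, then (7) forces $c=0$, and so $\nabla g(0)d\ne0$ by (2). Also $\nabla h(0)d=-\bar\lambda^Tc=0$. Multiplying (11) by $d$ leaves $t\nu^T\nabla g(0)d=0$, contrary to the choice of $\nu$.

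*Step 6: dual feasibility.* Put

$$\lambda=\bar\lambda+\varepsilon(\theta v-u)>0,\qquad\mu=(1+\varepsilon\theta\alpha)\bar\mu+t\nu\geqq0.$$

Then (11) is (4) at $y_t$. By (10) and $G(0)>0$, for small $t$,

$$\mu^Tg(y_t)=(1+\varepsilon\theta\alpha)\big(\bar\mu^Tg(0)+h(y_t)\big)+tG(y_t)\ge-2|h(y_t)|+tG(y_t)>0.$$

Thus $(y_t,\lambda,\mu)$ is feasible for $(D)$. Taking first $\varepsilon$ and then $t$ small proves (a).

For (b), suppose first that a dependent set exists, and take $d$ from Lemma 3. Then $\rho(y)>0$ in (7) when $y$ is close to $\bar y$. If no dependent set exists, Gordan's theorem provides $d$ with $Ad>0$. In both cases (7) gives $f(y)>f(\bar y)$. □

**THEOREM 3.3.** (Converse Duality). *Let $(\bar y,\bar\lambda,\bar\mu)$ be weak efficient for $(D)$. Suppose that, at $\bar y$, the Jacobians $\nabla f$ and $\nabla g$ are continuous, $\bar\lambda^Tf$ is pseudoconvex and $\bar\mu^Tg$ is quasiconvex. Assume that*

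(A) *$\bar y$ is an isolated solution of $f(y)=f(\bar y)$, $\bar\mu^Tg(y)=\bar\mu^Tg(\bar y)$;*

(B) *$f$ is locally strictly pseudoinvex at $\bar y$;*

(C) *$\bar y$ is nondegenerate, as it is whenever the joint Jacobian of $(f,g)$ at $\bar y$ has rank at least $k$.*

*Then $\bar y$ is feasible and properly efficient for $(P)$.*

PROOF: By Theorem 3.1 we need only prove feasibility. This follows from Theorem 3.2(b) once (6) is available.

Suppose first that $\bar\lambda^T\nabla f(\bar y)\ne0$. By (4) there is a vector $e$ with $\nabla h(\bar y)e=2$. Given $\sigma>0$, take a ball about $\bar y$ on which $\nabla h(y)e\ge1$ and $|\nabla\ell(y)e|\le\sigma$. For $y$ close enough to $\bar y$, the intermediate value theorem gives a point $y'=y+\tau e$ of this ball with $|\tau|\le|h(y)|$ and $h(y')=0$. Theorem 3.1 shows that $\ell(y')\ge0$. Therefore

$$\ell(y)\ge\ell(y')-\sigma|\tau|\ge-\sigma|h(y)|,$$

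which is (6).

Now let $\bar\lambda^T\nabla f(\bar y)=0$. Then $(\bar y,\bar\lambda,0)$ is also weak efficient for $(D)$, and we use this triple instead. For it, $h=0$ and $\ell\ge0$ by pseudoconvexity, so (6) holds. Since $K$ is dependent, (B) makes $\bar y$ an isolated solution of $f(y)=f(\bar y)$. Theorem 3.2(b) again applies. □

REMARK 1. Theorem 3.3 contains [5, Theorem 3.5]. For twice differentiable data the gradients are continuous. A definite Hessian $\nabla^2\ell(\bar y)$ makes $\ell$ nonzero in a punctured neighbourhood of $\bar y$, which gives (A). Conditions (B) and (C) hold at every noncritical point, and so whenever the $\nabla f_i(\bar y)$ are linearly independent.

REMARK 2. None of (A), (B), (C) can be omitted. In each example below $n=2$, the data are convex and $(P)$ is feasible. The point $\bar y=0$ is infeasible for $(P)$ but gives an efficient solution of $(D)$, and only the named condition fails.

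For (A), take $f=x_1$, $g=(-x_1,\,1-x_2)$, $\bar\lambda=1$, $\bar\mu=(1,0)$. Efficiency follows from weak duality.

For (B), take $f=(x_1,-x_1)$, $g=(|x|^2-x_1,\,\frac14-x_2)$, $\bar\lambda=(2,1)$, $\bar\mu=(1,0)$. Here every feasible triple is efficient.

For (C), take

$$f=\big((x_1-1)^2+x_2^2,\ (x_1+1)^2+x_2^2\big),\quad g=\tfrac12-x_1,\quad\bar\lambda=(1,1),\quad\bar\mu=0.$$

The dual feasible $y$ form the segment $|y_1|<1$, $y_2=0$, along which $f_1$ decreases and $f_2$ increases. If the constraint $-x_2-10\le0$ is appended, the points of this segment remain critical but cease to be degenerate. By Theorem 3.3 all the infeasible dual solutions disappear, although the new constraint is inactive on the whole segment.

For strictly convex objectives, degeneracy is exactly the local obstruction to converse duality.

**THEOREM 3.4.** (Characterisation of Dual Solutions). *Let each $f_i$ be strictly convex and each $g_j$ convex. For a feasible solution $(\bar y,\bar\lambda,\bar\mu)$ of $(D)$ the following are equivalent:*

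(i) *it is locally weak efficient;*

(ii) *it is locally efficient;*

(iii) *$\bar y$ is properly efficient for $(P)$, or $\bar y$ is degenerate.*

PROOF: Clearly (ii) implies (i). Assume (i), with $\bar y$ nondegenerate. Differentiable convex functions have continuous gradients, and strict convexity gives (B). Also $\ell(y)>0$ for $y\ne\bar y$, which gives (A) and (6). Theorems 3.2(b) and 3.1 now yield (iii).

Assume (iii). If $\bar y$ is primal feasible, then $\lambda^Tf(y)\le\lambda^Tf(\bar y)$ for every feasible $(y,\lambda,\mu)$, and (ii) follows. So let $\bar y$ be degenerate, with $L$ and $\gamma$ as in Lemma 3. Suppose that $(y,\lambda,\mu)$ is feasible, $x=y-\bar y\ne0$ and $f(y)\geqq f(\bar y)$. Let $x_L$ be the orthogonal projection of $x$ on $L$, and put

$$r_i=f_i(y)-f_i(\bar y)-\nabla f_i(\bar y)x>0,\qquad r^*=\max_i r_i,$$

$$\xi=\lambda^T\nabla f(\bar y)+\mu^T\nabla g(\bar y)\in L.$$

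Since $\nabla f_i(\bar y)x_L\ge-r^*$ for all $i$, (3) gives $\gamma|x_L|\le r^*$. By (4), $y$ minimises the convex function $\Lambda=\lambda^Tf+\mu^Tg$. Hence

$$0\ge\Lambda(y)-\Lambda(\bar y)\ge\lambda^Tr+\xi x_L,$$

and therefore

$$|\xi|\ \ge\ \gamma\,\frac{\lambda^Tr}{r^*}\ \ge\ \gamma\min_i\lambda_i.\tag{13}$$

As $(\lambda,\mu)\to(\bar\lambda,\bar\mu)$, the left side tends to $0$ and the right side to a positive number. So no such triple is near $(\bar y,\bar\lambda,\bar\mu)$, which proves (ii). □

We say that *converse duality holds* for $(P)$ if $\bar y$ is properly efficient for $(P)$ whenever $(\bar y,\bar\lambda,\bar\mu)$ is weak efficient for $(D)$. Lemma 3 and Theorem 3.4 give a test that needs no knowledge of the dual solution.

**COROLLARY.** *Let each $f_i$ be strictly convex and each $g_j$ convex. If $k$ of the constraints are affine with linearly independent gradients, then converse duality holds. In particular it holds if $n\ge k$ and the constraints include $x\geqq0$.*

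For matrices $U\in R^{k\times n}$ and $W\in R^{m\times n}$, let $(P_{U,W})$ be the problem with data $f(x)+Ux$ and $g(x)+Wx$.

**THEOREM 3.5.** (Generic Converse Duality). *Let each $f_i$ be strictly convex and each $g_j$ convex, with locally Lipschitz gradients.*

(a) *If $m(n-k+1)\ge k$, converse duality holds for $(P_{U,W})$ for Lebesgue almost every $(U,W)$.*

(b) *If $(P)$ is feasible and $n\ge2k-1$, converse duality holds for $(P_{U,0})$ for almost every $U$.*

(c) *If $m(n-k+1)<k$, there is such a problem, with quadratic data and a strictly feasible point, for which converse duality fails for all sufficiently small $(U,W)$. If $n<2k-1$, then for every $m$ there is one for which it fails for $W=0$ and all sufficiently small $U$.*

PROOF: By Theorem 3.4, converse duality can fail only if there is an infeasible degenerate point $y$. Recall that a locally Lipschitz image of $R^N$ in a Euclidean space of larger dimension has measure zero.

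(a) At such a point, some $k-1$ rows of the perturbed joint Jacobian span the remaining $m+1$ rows. For each of the finitely many choices of these rows, $(U,W)$ is a locally Lipschitz function of $y$, of the chosen rows, and of the coefficients expressing the others. The number of parameters is

$$n+(k-1)n+(m+1)(k-1).$$

This is less than $(k+m)n$ precisely when $m(n-k+1)\ge k$.

(b) Choose $j$ with $g_j(y)>0$. The convex function $g_j$ takes a smaller value at a feasible point, so $\nabla g_j(y)\ne0$. Lemma 3 rules this out if $k=1$. If $k\ge2$, then $\nabla g_j(y)$ and some $k-2$ rows of $\nabla f(y)+U$ span the other two rows. Thus $U$ lies in one of finitely many locally Lipschitz images of a space of dimension

$$n+(k-2)n+2(k-1)<kn.$$

(c) Let $m(n-k+1)<k$. Then $k\ge2$. Put $p=\min(n,k-1)$ and $q=n-p$, so that $mq\le p$, and write $x=(w,z)\in R^p\times R^q$. Since $k\ge p+1$, we can choose $a_1,\dots,a_k$ generating $R^p\times\{0\}$ as a convex cone. Let the $q\times p$ matrices $E_1,\dots,E_m$ select disjoint blocks of $q$ coordinates of $w$. For $0<\delta<\frac12$ put

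$$f_i(x)=a_i^Tx+\tfrac12|x|^2,\qquad g_j(x)=\delta+w_1+z^TE_jw+\tfrac12|x|^2,$$

omitting $z$ if $q=0$. The Hessian of $g_j$ has its eigenvalues in $[0,2]$, and $x^0=(-2\delta,0,\dots,0)$ is strictly feasible.

We first find a degenerate point $\bar y$ of $(P_{U,W})$, independent of $\delta$, which tends to $0$ with $(U,W)$. The perturbed objective gradients at $y$ are $a_i'+y$, where $a_i'$ is $a_i$ plus the $i$th row of $U$. If $q=0$, take $\bar y=0$ and $L=R^n$.

If $q>0$, then $k=p+1$ and the $a_i$ are affinely independent. For small $U$ the affine hull of the points $-a_i'$ is a graph $\{(w,Tw+z^0)\}$, where $T$ and $z^0$ tend to $0$ with $U$. At each point of this graph the objective gradients lie in $L=\{(w,Tw):w\in R^p\}$. Split the $j$th row of $W$ as $(W_j',W_j'')\in R^p\times R^q$. The constraint gradients also lie in $L$ when

$$E_jw+z+W_j''=T\big(e_1+w+E_j^Tz+W_j'\big)\quad(j=1,\dots,m),$$

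where $z=Tw+z^0$ and $e_1$ is the first unit vector of $R^p$. This is a linear system in $w$. Its matrix tends to the matrix formed by stacking the $E_j$, which has full row rank, and its constant term tends to $0$. It therefore has a solution tending to $0$, and this defines $\bar y$.

In both cases the objective gradients at $\bar y$ tend to the $a_i$, and $L$ tends to $R^p\times\{0\}$. By continuity, (3) holds at $\bar y$ with a constant $\gamma>0$ independent of $\delta$ and of small $(U,W)$. By separation, the objective gradients generate $L$ as a cone. Thus $\bar y$ is degenerate, and Lemma 3 gives a dual feasible triple $(\bar y,\bar\lambda,0)$.

Now let $f,g$ denote the perturbed data. Take $(U,W)$ so small that its norm and $|\bar y|$ are at most $\delta$, the point $x^0$ is strictly feasible, and $\bar y$ is infeasible. We show that $(\bar y,\bar\lambda,0)$ is efficient if $\delta$ was chosen small enough. Below, $C$ denotes constants independent of $\delta,U,W$.

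Suppose that a feasible $(y,\lambda,\mu)$ has $y\ne\bar y$ and $f(y)\geqq f(\bar y)$. Scale the multipliers so that $\sum_i\lambda_i=1$. The function $\Lambda=\lambda^Tf+\mu^Tg$ is minimised at $y$, and its Hessian has eigenvalues in $[1,\,1+2\sum_j\mu_j]$. Hence

$$\tfrac12|y-x^0|^2\le\Lambda(x^0)-\Lambda(y)\le\lambda^T\big(f(x^0)-f(\bar y)\big)\le C\delta,$$

so $|y|\le C\sqrt\delta$. For small $\delta$ we therefore have $\partial g_j(y)/\partial w_1\ge\frac12$ for all $j$. The first component of (4) then gives $\sum_j\mu_j\le C$. Consequently

$$|\xi|=|\nabla\Lambda(\bar y)-\nabla\Lambda(y)|\le C\sqrt\delta.$$

But here every $r_i$ equals $\frac12|y-\bar y|^2$, so the first inequality in (13) gives $|\xi|\ge\gamma$. This is impossible for small $\delta$, and the first assertion follows.

If $n<2k-1$, apply the construction with one constraint and $W=0$, and repeat that constraint $m$ times. Repetition changes neither the primal feasible set nor the set of dual feasible $y$. □

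## 4. APPLICATION

The characterisation in Theorem 3.4 extends to the nonconvex fractional problem of [5] when its numerators are strictly convex:

$$(FP)\qquad\text{minimise } f(x)=\left[\frac{\phi_1(x)}{\psi(x)},\dots,\frac{\phi_k(x)}{\psi(x)}\right]\ \text{ subject to } g(x)\leqq0,\ x\in S.$$

We assume that

(i) all the functions are differentiable on the open convex set $S\subseteq R^n$;

(ii) each $\phi_i$ is nonnegative and strictly convex, and each $g_j$ is convex;

(iii) $\psi$ is positive and concave.

Let $(FD)$ be $(D)$ for these data, with $y\in S$. Theorems 3.1–3.3 and their proofs are unchanged on $S$.

**THEOREM 4.1.** *A feasible solution $(\bar y,\bar\lambda,\bar\mu)$ of $(FD)$ is locally weak efficient if and only if $\bar y$ is properly efficient for $(FP)$ or degenerate. In that case it is locally efficient.*

PROOF: Let $\lambda\geqq0$ be nonzero, $y\in S$ and $\beta=\lambda^Tf(y)\ge0$. The function $\lambda^T\phi-\beta\psi$ is strictly convex, vanishes at $y$, and has gradient $\psi(y)\lambda^T\nabla f(y)$ there. It follows that $\lambda^Tf$ is strictly pseudoconvex on $S$. This gives weak duality and (B).

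If $y\ne\bar y$ and $h(y)=0$, then convexity of $h$ and (4) give $\bar\lambda^T\nabla f(\bar y)(y-\bar y)\ge0$. Hence $\bar\lambda^Tf(y)>\bar\lambda^Tf(\bar y)$, which proves (A). The gradients are continuous because $\phi_i$, $g_j$ and $-\psi$ are convex.

When $\bar\lambda^T\nabla f(\bar y)\ne0$, condition (6) follows as in Theorem 3.3. Otherwise $\bar y$ minimises both $\bar\lambda^Tf$ and $h$, so $\ell\ge0$ and (6) again holds. Theorems 3.2(b) and 3.1 now prove the "only if" part.

Conversely, a primal feasible $\bar y$ gives an efficient triple by weak duality. Let $\bar y$ be degenerate, and put $F_i=\phi_i-f_i(\bar y)\psi$. These functions are strictly convex, with $F(\bar y)=0$ and $\nabla F(\bar y)=\psi(\bar y)\nabla f(\bar y)$.

Suppose that feasible triples $(y,\lambda,\mu)$ with $x=y-\bar y\neq0$ and $f(y)\geqq f(\bar y)$ come arbitrarily close to $(\bar y,\bar\lambda,\bar\mu)$. For such a triple $F(y)\geqq0$. Put

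$$r_i=F_i(y)-\nabla F_i(\bar y)x>0,\qquad r^*=\max_i r_i,\qquad\tau=\lambda^TF(y)/\psi(y)\ge0.$$

By (3), $\psi(\bar y)\gamma|x_L|\le r^*$. Hence $|x_L|$ and $\tau$ are at most $Cr^*$, with $C$ independent of the nearby triple.

Multiplying (4) by $\psi(y)$ shows that $y$ minimises the convex function $\lambda^TF(\cdot)-\tau\psi(\cdot)+\psi(y)\mu^Tg(\cdot)$. Comparing its values at $y$ and $\bar y$, we obtain

$$0\ge\lambda^Tr+\zeta x_L-\tau\big(\psi(y)-\psi(\bar y)\big),$$

where $\zeta=\psi(\bar y)\lambda^T\nabla f(\bar y)+\psi(y)\mu^T\nabla g(\bar y)\in L$. Division by $r^*$ gives

$$\min_i\lambda_i\le C\big(|\zeta|+|\psi(y)-\psi(\bar y)|\big).$$

The right side tends to $0$ as the triple approaches $(\bar y,\bar\lambda,\bar\mu)$, which contradicts $\bar\lambda>0$. Thus $(\bar y,\bar\lambda,\bar\mu)$ is locally efficient. □

REMARK 3. If $n\ge k$ and the inequalities $g(x)\leqq0$ include $x\geqq0$, then no point is degenerate. Under (i)–(iii), every weak efficient solution of $(FD)$ then yields a properly efficient solution of $(FP)$, with no further regularity assumption.
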